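# Whole-cluster designs for incomplete stepped wedge trials: exact optima and sharp lower bounds under exchangeable correlation

Claude

*Autonomous unpublished manuscript*

## Abstract

*Background*

An incomplete stepped wedge trial collects data from each cluster in selected periods only. Optimality results for these trials allow clusters to be shared between sequences in arbitrary proportions, whereas a real trial must allocate whole clusters.

*Methods*

We minimise the variance of the treatment effect estimator over all whole-cluster designs with $N$ cluster-periods of data collection ("visits") and at most $T$ periods. We assume a constant treatment effect, categorical period effects, and a known correlation $\rho\in(0,1)$ between any two cluster-period means from the same cluster. A design is measured by its deficiency: the number of visits it loses compared with a cross-over trial in which the intervention can be withdrawn.

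*Results*

For even $N\ge4$ and $T\ge N/2$ we find all optimal designs. They are staircases with one cluster per sequence. The staircase is open at both ends when $\rho$ is below a threshold, and is closed into a loop by a single "hot-spot" cluster above it. The threshold tends to $\sqrt5/3$ as $N$ grows, and the deficiency is always below four. With fewer periods the deficiency is unbounded: it is at least $\log\{\rho N/(2T)\}$, and for fixed $\rho$ this is sharp to within an additive constant when $T\le N\le T^2/(\log T)^4$. If $N/T\to\infty$ in this range, optimal designs must visit some cluster an unbounded number of times.

*Conclusions*

Under this model, with an even budget and enough periods, the best design can be written down without searching or rounding. When periods are limited, whole-cluster optima can differ in kind from the two-visit designs suggested by theory based on proportions.

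***Keywords:*** cluster randomised, deficiency, exact design, incomplete design, lower bound, staircase, stepped wedge

## Background

In a stepped wedge trial, clusters move from the control condition to the intervention at different times and do not move back.[1] When every cluster is observed in every period, efficient designs are well understood.[2,3] When each visit to a cluster has a price, it can be better to leave most cluster-periods unobserved. Examples include the dog-leg design[4] and the staircase design.[5] Numerical work has also identified informative "hot-spots" in the off-diagonal corners of the design diagram.[6]

Hooper and Girling[7] asked which incomplete design is most precise for a given total number of visits. They solved the problem for two periods, where the optimum changes abruptly from a dog-leg to a before-after design at a correlation of $\sqrt3/2$. For more periods they conjectured that the optimum is a weighted staircase, completed either by two single-visit sequences or by two hot-spot sequences. None of these sequences has more than two visits. Pain and Singh[8] have since given an equivalence theorem for allocating clusters to the sequences of a prescribed staircase, with explicit solutions for three and four sequences.

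Both articles treat the number of clusters in each sequence as a continuous quantity. Designs with whole numbers of clusters, known as exact designs, are usually obtained by rounding or by computer search, and neither method guarantees an optimum.[9,10] Rounding matters little if each sequence has many clusters. But adding periods spreads a fixed budget over more sequences, so the continuous approximation becomes unreliable just when we ask how much extra periods can achieve.

Here we work with whole clusters throughout. We find the smallest variance attainable with any even number of visits when the number of periods is unrestricted, and we bound the loss caused by restricting it. We know of no earlier exact solution over all incomplete sequences. This is a different problem from the conjecture about proportions, which we neither assume nor settle.

### *Motivating example*

Hooper and Girling discuss a trial of free school breakfasts in which 50 pupils are assessed at each school visit.[7,11] A dog-leg design over two academic years reaches the required power with 84 visits.

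Suppose the investigators could use any number of years, any number of schools and any pattern of visits, provided that no school gives up the intervention once it has started. How many of the 84 visits could they save, and with what design?

## Optimal whole-cluster designs

### *Statistical model*

A design consists of a finite set of clusters, the periods in which each is visited, and its condition at each visit. Write $x_{jt}=0$ or $1$ if cluster $j$ is visited in period $t$ under control or intervention, respectively. In each cluster, all control visits must precede all intervention visits. There are $N$ visits in total.

A visit yields a cluster-period mean $Y_{jt}$, with

$$\mathrm E\,Y_{jt}=\beta_t+\theta x_{jt},\qquad \operatorname{var}Y_{jt}=\sigma^2,\qquad \operatorname{corr}(Y_{jt},Y_{jt'})=\rho\quad(t\ne t').$$

Different clusters are independent, and $0<\rho<1$. This is the model used by Hooper and Girling.[7] We estimate $\theta$ by its best linear unbiased estimator $\hat\theta$, and define the *deficiency* $D$ of the design by

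$$\operatorname{var}\hat\theta=\frac{4(1-\rho)\sigma^2}{N-D},\tag{1}$$

with $D=N$ if $\theta$ is not estimable. A balanced two-period cross-over trial with $N$ visits has variance $4(1-\rho)\sigma^2/N$, so $D$ counts the visits lost relative to that benchmark. The term is borrowed from Hodges and Lehmann.[12]

### *Designs as networks*

Draw a vertex for each cluster and for each period with data. Represent a control visit by an edge from the period to the cluster, and an intervention visit by an edge from the cluster to the period. The rule against withdrawing the intervention means that this network has no directed cycle. Conversely, any acyclic network of this kind, with at most one edge between a cluster and a period, is a design once its periods are suitably ordered.

Reversing every edge reverses time and exchanges the two conditions. This is the centrosymmetric transformation,[13] and it leaves the variance unchanged.

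Undirected networks of this sort, and their electrical interpretation, are established tools for block designs.[14,15] When cluster effects are treated as fixed, $1-D/N$ coincides with the "trophic incoherence" of the directed network, as defined by MacKay, Johnson and Sansom.[16]

### *The optimisation problem*

As in the two-period solution,[7] we optimise the design and the coefficients of the estimator together. Give edge $e$ a real weight $w_e$. The corresponding mean has coefficient $w_e$ for an intervention visit and $-w_e$ for a control visit. The period effects cancel exactly when the weights are *balanced*, meaning that incoming and outgoing weights have the same total at every period.

Let $\delta_j$ be the outgoing total minus the incoming total at cluster $j$, and put $\mu=\rho/(1-\rho)$. A balanced combination has expectation $\frac12\theta\sum w_e$ and variance $(1-\rho)\sigma^2Q$, where $Q=\sum w_e^2+\mu\sum\delta_j^2$. Therefore

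$$N-D=\max\frac{(\sum w_e)^2}{Q}=\max\Big(2\sum w_e-Q\Big),$$

where the second equality follows by optimising the scale of $w$. Equivalently,

$$D=\min_{w\text{ balanced}}\Big\{\sum_e(1-w_e)^2+\mu\sum_j\delta_j^2\Big\}.\tag{2}$$

We call the expression in braces the *cost*. The problem is to minimise it over all designs with $N$ edges.

### *Solution when periods are plentiful*

Let $N=2n$, with $n\ge2$. Take $n$ periods and $n-1$ clusters, with cluster $t$ visited under control in period $t$ and under intervention in period $t+1$. There are two natural ways to spend the last two visits (Table 1).

The **open staircase** adds two clusters, with sequences $(1,\mathrm X,\dots,\mathrm X)$ and $(\mathrm X,\dots,\mathrm X,0)$, where X means no visit. The **closed staircase** adds one cluster, with sequence $(0,\mathrm X,\dots,\mathrm X,0)$. Its centrosymmetric image uses $(1,\mathrm X,\dots,\mathrm X,1)$ instead.

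**Table 1.** *The two designs for $N=8$. Each entry is the sequence of one cluster.*

| Open staircase | Closed staircase |
|:---:|:---:|
| 1 X X X | |
| 0 1 X X | 0 1 X X |
| X 0 1 X | X 0 1 X |
| X X 0 1 | X X 0 1 |
| X X X 0 | 0 X X 0 |

Define $\kappa>0$, $s$ and $\Lambda_n$ by

$$\cosh\kappa=\frac1\rho,\qquad s=\coth\frac\kappa2=\sqrt{\frac{1+\rho}{1-\rho}},\qquad \Lambda_n=2s\tanh\frac{n\kappa}2.$$

**Theorem 1.** *Every design with $N=2n\ge4$ visits, whatever its numbers of periods and clusters, satisfies*

$$D\ \ge\ D_n:=\min\Big\{\Lambda_{n+1}-2,\ \ 4-\frac4{\Lambda_n}\Big\}.\tag{3}$$

*The equation $\Lambda_{n+1}+4/\Lambda_n=6$ has a unique solution $\rho=\rho_n$ in $(0,1)$, and the bound is attained as follows.*

1. *For $\rho\le\rho_n$ the open staircase is optimal, with*
$$\operatorname{var}\hat\theta=\frac{4(1-\rho)\sigma^2}{N+2-\Lambda_{n+1}}.$$

2. *For $\rho\ge\rho_n$ the closed staircase is optimal, with*
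$$\operatorname{var}\hat\theta=\frac{4(1-\rho)\sigma^2}{N-4+4/\Lambda_n}.$$

*There are no other optimal designs, apart from centrosymmetric images and the insertion of periods without data. As $n\to\infty$, $\rho_n\to\sqrt5/3\approx0.745$ and $D_n$ increases strictly to*

$$D_\infty=\min\{2s-2,\ 4-2/s\}<4.$$

The first thresholds are $\rho_2=(1+\sqrt{33})/8\approx0.843$, $\rho_3=(\sqrt{17}-1)/4\approx0.781$, $\rho_4\approx0.760$ and $\rho_5\approx0.751$. The proof is in Appendix 1.

### *Bounds when periods are limited*

The bound (3) holds for every $T$, but it can be attained only if $T\ge N/2$. Let $D(N,T)$ be the smallest deficiency of a whole-cluster design with $N$ visits and at most $T$ periods, where $T\ge2$. Logarithms are natural.

**Theorem 2.** *Fix $\rho$. There is a constant $C$, depending only on $\rho$, such that the following hold.*

*(a) For all $N$ and $T$,*
$$D(N,T)\ge\log\frac{\rho N}{2T}.$$

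*(b) If $T\le N\le T^2/(\log T)^4$, then*
$$D(N,T)\le\log\frac NT+C.$$

*(c) Fix $K\ge2$ and $\varepsilon>0$. If $N/T$ is sufficiently large, every design with $N$ visits, at most $T$ periods and at most $K$ visits per cluster has*
$$D\ge(\gamma_K-\varepsilon)\log\frac NT,\qquad\text{where }\ \gamma_K=1+\frac{\rho}{1+(K-2)\rho}.$$

*(d) If fractional numbers of clusters are allowed, there is a design with $N$ visits and $T$ periods whose deficiency is at most $CN/T^2$.*

Suppose that $N/T\to\infty$ within the range in (b). The best fractional deficiency then tends to zero, while the best whole-cluster deficiency is $\log(N/T)+O(1)$. Since $\gamma_K>1$ for every $K$, the largest number of visits to a cluster in an optimal design must also tend to infinity. The proof is in Appendix 2.

## Discussion

### *Optimal whole-cluster designs*

With four visits, the open staircase is the 1:1:1 dog-leg and the closed staircase is the controlled before-after design. In general, the open staircase is the basic staircase studied by Grantham and colleagues,[5] with one cluster per sequence and with its first and last visits removed. (Those two visits carry no information when period effects are categorical.) The sequences in both designs are among those proposed by Hooper and Girling.[7] The contribution of Theorem 1 is to show that no other arrangement of the same number of visits does better.

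The solution differs from the two-period fractional solution in two ways. First, the allocation does not respond gradually to $\rho$: it stays at one cluster per sequence. Second, above the threshold no optimal design is centrosymmetric. The usual symmetry argument mixes half of a design with half of its image, which cannot be done with single clusters.

Table 2 shows how much can be gained over two periods. No design improves on the two-period fractional optimum by as much as a factor of four, because that optimum has variance at most $4(1+\rho)^2(1-\rho)\sigma^2/N$. The closed staircase approaches this factor as $N\to\infty$ and $\rho\to1$.

**Table 2.** *Minimum values of $N\operatorname{var}\hat\theta/\sigma^2$. The second column is the two-period optimum with fractional allocation.[7] The others are whole-cluster optima with unrestricted periods. An asterisk marks the closed staircase.*

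| $\rho$ | Two periods | $N=4$ | $N=8$ | $N=16$ | $N\to\infty$ |
|---|---|---|---|---|---|
| 0.2 | 3.59 | 3.60 | 3.39 | 3.29 | 3.20 |
| 0.4 | 3.15 | 3.20 | 2.76 | 2.57 | 2.40 |
| 0.6 | 2.66 | 2.80 | 2.12 | 1.83 | 1.60 |
| 0.8 | 2.09 | 2.40 | 1.35\* | 1.01\* | 0.80\* |
| 0.9 | 1.44 | 1.52\* | 0.69\* | 0.51\* | 0.40\* |

### *Choosing a design when the correlation is uncertain*

The deficiency of the closed staircase exceeds that of the open staircase by $6-\Lambda_{n+1}-4/\Lambda_n$, which is always less than 2. So if $N/2$ periods are available, the closed staircase is within two visits of the optimum for every $\rho$. If $\rho$ is known to be moderate, the open staircase is exactly optimal, and a more accurate guess would not change the design.

### *Motivating example*

For the school breakfast trial the assumed correlation is $\rho=0.404$.[7,11] The 1:1:1 dog-leg with 84 visits has variance $(4-2\rho)\sigma^2/84$, so by (1) a competitor needs $N-D\ge62.74$. No design with 62 or fewer visits can achieve this. The open staircase with 64 visits does, since its deficiency is 1.07.

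That design would take 32 academic years, so here it is only a benchmark. It does show that a compromise captures much of the possible saving: six copies of the six-period open staircase, run side by side, reach the target with 72 visits. The exact optimum is more realistic when periods are weeks or months.

### *Further reflections*

Theorem 2 shows that the sequences in Hooper and Girling's conjecture do not always suffice for whole-cluster optimality. A trial with many more visits than periods must increase its rate of data collection and later reduce it, and every such change creates an imbalance between the conditions. Fractional clusters allow the changes to be arbitrarily gentle. Whole clusters force steps of at least one, and the cost of a step is reduced by surrounding it with frequently visited clusters. This is an asymptotic finding. The loss is small relative to $N$, and the construction in Appendix 2 is not meant for practical use.

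We have not found the exact optimum for $T<N/2$, or for odd $N$. For odd $N$ the minimum variance lies between those for $N-1$ and $N+1$. Our results also depend on the exchangeable model. The closed staircase relies on the correlation between the first and last periods, and would be less attractive if correlation decayed with time. Finally, we have treated the variance components as known, which may be optimistic in a trial with few clusters.

## Appendix 1: Proof of Theorem 1

We first evaluate the two staircases. We then show that an optimal design has very few negative weights and very few clusters where positive weight starts or ends. Most of the remaining configurations can be compared directly with a staircase, and five are excluded separately.

Write $y_+=\max(y,0)$ and

$$u=1-\rho,\qquad v=1/s,\qquad q=\sqrt{1-\rho^2}.$$

Then $s^2=1+2\mu$, $s=(1+\rho)/q$ and $u=qv=2v^2/(1+v^2)$. We repeatedly use the elementary minima

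$$\min_y\Big\{\frac{(y-c)^2}{r}+a\,y_+^2\Big\}=\frac{c_+^2}{r+1/a},\qquad \min_g\big\{(2-g)^2+ag^2\big\}=\frac{4a}{1+a}\qquad(a,r>0).\tag{A1}$$

### *The two staircases*

Let $f(y,z)=y_+^2+z_+^2+\mu(y-z)^2$. For $g>0$ we claim that

$$\min\Big\{\sum_{i=1}^nf(y_{i-1},y_i):\ y_0=y_n=g\Big\}=g^2\Lambda_n.\tag{A2}$$

The sum is strictly convex in the free variables. At a positive sequence, the stationarity equations are $y_{i-1}+y_{i+1}=2y_i/\rho$. The unique minimiser is therefore

$$y_i=g\,\frac{\cosh\{(i-n/2)\kappa\}}{\cosh(n\kappa/2)},$$

which satisfies $0<y_i<g$ for $0<i<n$. The minimum is $2g\{g+\mu(g-y_1)\}$. This equals $g^2\Lambda_n$, because $\mu\cosh\kappa=1+\mu$ and $\mu\sinh\kappa=s$. If the positive parts are omitted from $f$, the same minimum holds for every real $g$.

In the open staircase, the two edges at period $t$ have a common weight, say $1-y_t$. Putting $y_0=y_{n+1}=1$ in (2) gives $D=\Lambda_{n+1}-2$.

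In the closed staircase, the edges at period 1 have weights $h$ and $-h$, the latter going to the hot-spot cluster. Together they cost $4h+2(1-h)^2$. The two edges at each other period have a common weight. Going round the loop gives

$$D=\min_h\{4h+(1-h)^2\Lambda_n\}=4-4/\Lambda_n.$$

Since $\Lambda_n$ increases strictly from $\Lambda_1=2$ towards $2s$, $D_n$ increases strictly to $D_\infty$.

For the threshold, note that

$$-\frac{\partial\log\Lambda_n}{\partial\kappa}=\frac1{\sinh\kappa}-\frac n{\sinh n\kappa}$$

is non-negative and strictly increasing in $n$. As $\kappa$ decreases with $\rho$, the derivatives with respect to $\rho$ satisfy $\Lambda_{n+1}'>\Lambda_n'\ge4\Lambda_n'/\Lambda_n^2$. Hence $\Lambda_{n+1}+4/\Lambda_n$ increases strictly with $\rho$, from 4 to $2n+2+2/n>6$. This gives a unique $\rho_n$. As $n\to\infty$ the function tends to $2s+2/s=4/q$, which crosses 6 at $\rho=\sqrt5/3$. So $\rho_n\to\sqrt5/3$.

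### *Bounds on the limiting deficiency*

We have $2s-2\le1+3\rho$ when $q\ge2/3$, and $4-2/s\le1+3\rho$ when $q\le2/3$. Thus

$$D_\infty\le1+3\rho.\tag{A3}$$

The function $2s-2-3\rho$ is convex, since $\log s=\operatorname{artanh}\rho$ is convex. Its values at $\rho=0,\frac12,\frac23,0.7,0.73$ are $0,\,-0.036,\,0.472,\,0.661,\,0.873$, to three decimal places. It follows that

$$D_\infty\le3\rho\quad\text{for }\rho\le\tfrac12.\tag{A4}$$

The same values, together with (A3), give the following test.

**Comparison test.** Suppose $H$ is increasing on $[\frac12,1)$ and is at least $0.5,\,0.8,\,0.9,\,1$ at $\rho=\frac12,\frac23,0.7,0.73$, respectively. Then $3\rho+H(\rho)\ge D_\infty$ for all $\rho\ge\frac12$.

### *Properties of an optimal design*

There are finitely many networks with $N$ edges. Take an optimal one, with optimal weights. Then $D\le D_n<D_\infty<4$. Three modifications restrict its form.

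**(i) No weight is zero.** Otherwise delete an edge of weight zero, which lowers the cost by 1. Add a new single-visit cluster in a period that still has an edge. Give the new visit coefficient $\eta$ in the estimator, and subtract $\eta$ from the coefficient of another visit in that period. Relative to the original design, the cost changes by $(a\pm2)\eta+O(\eta^2)$. The sign depends on the condition chosen for the new visit, and $a$ does not. For at least one choice the linear term is non-zero, so the cost can be reduced.

**(ii) Every cluster has an edge of positive weight.** Otherwise its weights have a negative sum. Keep its coefficients in the estimator, but make its visits all control or all intervention. This preserves balance and $Q$. For one of the two choices the sum of its weights is non-negative, so the cost falls.

**(iii) A cluster whose edges are all positive, and are all outgoing or all incoming, has only one edge.** Otherwise, splitting it into single-visit clusters reduces $\sum\delta_j^2$.

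Call a cluster a *source* if it has no positive incoming edge, a *sink* if it has no positive outgoing edge, and a *through cluster* otherwise. By (ii), no cluster is both a source and a sink. By (iii), a source or sink without negative edges has one edge, and we call it a *single*. A single of weight $w$ costs

$$(1-w)^2+\mu w^2=\rho+(w-u)^2/u.\tag{A5}$$

Suppose there are $k$ sources, $l$ sinks and $b$ negative edges. Let $h$ be the sum of the absolute values of the negative weights, and put $g=1-h$. If $b\ge1$, the negative edges cost at least $(1+h)^2$. Since $D<4$, we always have $0<g\le1$.

The *positive cost* of a cluster will mean $\mu\delta_j^2$ plus the costs of its positive edges. Consider a source or sink whose negative weights have absolute total $x\le h$. If $w$ is one of its positive weights, then $|\delta_j|\ge w-x$. Its positive cost is therefore at least

$$(1-w)^2+\mu(w-x)_+^2\ \ge\ \rho(1-x)^2.\tag{A6}$$

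Its negative edges cost at least their number plus $2x$, and $2x+\rho(1-x)^2\ge\rho$. Every other negative edge costs at least 1. Hence

$$D\ge b+(k+l)\rho.$$

Comparing this with (A3) and (A4) gives three restrictions:

- if $b+k+l\ge3$, then $\rho>\frac12$;
- if $b=0$, then $k+l\le4$;
- if $b\ge1$, then $b+k+l\le3$.

Also, $b=0$ implies $k,l\ge1$. An acyclic network has a vertex with no incoming edge and a vertex with no outgoing edge, and when all weights are positive, balance prevents either from being a period.

### *Reduction to a sequence*

Order the vertices so that all positive edges point forwards, with the sources first and the sinks last. Number the clusters $1,\dots,J$ in this order, and set

$$y_i=g-(\delta_1+\dots+\delta_i),\qquad y_*=\min_{0\le i\le J}y_i.$$

The $\delta_j$ sum to zero, so $y_0=y_J=g$.

Consider an initial segment of the vertex order containing exactly $i$ clusters. By balance, the net weight leaving it is $g-y_i$. No positive edge enters it, and negative edges contribute at least $-h$ to this net weight. So

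$$\text{the positive edges leaving the segment have total weight at most }1-y_i.\tag{A7}$$

Call the positive outgoing edges of cluster $i$, if there are any, a *bundle at level $y_i$*. Call its positive incoming edges, if there are any, a bundle at level $y_{i-1}$. By (A7), a bundle at level $y$ has total weight at most $1-y$. This has two consequences.

**(B1)** Each edge of the bundle costs at least $y_+^2$.

**(B2)** If $y\ge0$ and the bundle has $p\ge2$ edges, it costs at least
$$p\Big(1-\frac{1-y}p\Big)^2=y^2+(p-1)\Big\{1-\frac{(1-y)^2}p\Big\}\ \ge\ y^2+\frac12.$$

By (B1), a through cluster $i$ has positive cost at least $f(y_{i-1},y_i)$. There are $2J-k-l$ bundles. After one edge is chosen from each, the number of spare positive edges is

$$S=N-b-(2J-k-l)\ge0.$$

We shall also use

$$f(y,z)\ge s\,|y_+^2-z_+^2|.\tag{A8}$$

To prove this, first replace $(y-z)^2$ by $(y_+-z_+)^2$, which is no larger. The quadratic form $(1+\mu-s)y^2-2\mu yz+(1+\mu+s)z^2$ is a perfect square, because $(1+\mu)^2-s^2=\mu^2$. This and its mirror image give (A8).

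### *The two main cases*

If $k\le1$ and $l\le1$, then (B1) shows that the positive costs total at least

$$\sum_{i=1}^Jf(y_{i-1},y_i)-(k+l)g^2+S\,(y_*)_+^2.\tag{A9}$$

Repeating the term $y_*$ in the sequence lengthens it by one step and adds $2(y_*)_+^2$ to the sum.

**Case 1: $b=0$ and $k=l=1$.** Here $g=1$ and $S=2(n+1-J)$. Lengthen the sequence to $n+1$ steps. Then (A2) and (A9) give $D\ge\Lambda_{n+1}-2$.

**Case 2: $k,l\le1$ and $b\ge\max(1,k+l)$.** An edge of weight $-x$ costs $4x+(1-x)^2\ge4x+g^2$, so the negative edges cost at least $4h+bg^2$. Also $g\ge(y_*)_+$ and $S+b-k-l=2(n-J)\ge0$. Lengthening the sequence to $n$ steps gives

$$D\ \ge\ 4h+\sum_{i=1}^Jf(y_{i-1},y_i)+2(n-J)(y_*)_+^2\ \ge\ 4h+g^2\Lambda_n\ \ge\ 4-\frac4{\Lambda_n}.$$

**Equality.** Our design is optimal, so in either case equality holds throughout. The lengthened sequence is then the minimiser in (A2), and $0<y_*<g$. Equality in (B1) forces the chosen edge of a bundle at level $y$ to have weight $1-y$. By (A7), $S=0$, and the positive outgoing edge of cluster $i$ is the only positive edge leaving the segment that ends at cluster $i$.

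In Case 1, the incoming edge of cluster $i+1$ must therefore come from a period lying between clusters $i$ and $i+1$. That period needs a positive incoming edge, which can only come from cluster $i$. These edges form a path of length $2(J-1)=N$, which is the open staircase.

In Case 2, equality also requires $x=h$ for every negative edge, so $b=1$. It requires $b=k+l$ as well, because $y_*<g$. By centrosymmetry take $k=0$ and $l=1$. Then $J=n$.

The positive incoming edge of cluster 1 comes from a period $t_1$ with no positive incoming edge. By balance, the negative edge leaves $t_1$. All other periods have only positive edges, so the argument for Case 1 gives a path of $N-1$ positive edges from $t_1$ through clusters $1,\dots,n$. Its last edge has weight $1-y_{n-1}$, whereas $\delta_n=-(1-y_{n-1})+h$. So the negative edge enters cluster $n$, and the design is the closed staircase.

### *The five remaining cases*

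Up to centrosymmetry, the only other possibilities are

$$(b,k,l)=(0,3,1),\ (0,2,2),\ (0,2,1),\ (1,2,0),\ (1,1,1).$$

In all of them $\rho>\frac12$. We show that each contradicts $D\le D_n<D_\infty$.

**Preliminaries for $b=0$.** The sources are singles with total weight $1-y_k$. By (A5) and convexity, they cost at least

$$k\rho+\frac{\{y_k-(1-ku)\}^2}{ku}.\tag{A10}$$

The sinks satisfy the same bound with $l$ and $y_{J-l}$ in place of $k$ and $y_k$.

If there is no through cluster, then $N=k+l=4$ and $D\ge4\rho>4\rho/(2-\rho)=\Lambda_3-2$, a contradiction. So there is a through cluster. Add to (A10) the incoming bundle of cluster $k+1$, and add to the corresponding bound for the sinks the outgoing bundle of cluster $J-l$. By (B1) and (A1),

$$D\ge(k+l)\rho+G_k+G_l,\qquad G_1=\frac{\rho^2}{2-\rho},\quad G_2=\frac{(2\rho-1)^2}{3-2\rho},\quad G_3=0.\tag{A11}$$

The three functions below are increasing and pass the comparison test.

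| $H$ | $\rho=\frac12$ | $\frac23$ | $0.7$ | $0.73$ |
|---|---|---|---|---|
| $\rho+G_1$ | 0.667 | 1 | 1.077 | 1.150 |
| $\rho+2G_2$ | 0.5 | 0.8 | 0.9 | 1.005 |
| $\frac12+G_1+G_2$ | 0.667 | 0.9 | 0.977 | 1.057 |

**Cases $(0,3,1)$ and $(0,2,2)$.** The first two rows and (A11) give $D\ge D_\infty$.

**Case $(0,2,1)$.** Since $N$ is even, $S$ is odd. Some through cluster therefore has a bundle with at least two edges. If $y_*\ge0$, then (B2) adds $\frac12$ to (A11), and the third row gives $D\ge D_\infty$.

Suppose instead that $y_*<0$. The sequence falls along the sources and rises along the sinks, so its minimum occurs at an index between $k$ and $J-l$. Summing (A8) on each side of that index shows that the through clusters cost at least $s(y_k)_+^2+s(y_{J-l})_+^2$. By (A10) and (A1), $D\ge R_1+R_2$, where for $i=1,2$

$$R_i=i\rho+\frac{(1-iu)^2}{iu+v}=i-2-v+\frac{(1+v)^2}{iu+v}.$$

Using $u+v=v(1+v)^2/(1+v^2)$ and $u=qv$, we find

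$$R_1=s-1,\qquad R_2-R_1=\frac{2q-1}{2q+1}.$$

If $q\ge\frac12$, then $D\ge2s-2$. If $q<\frac12$, then $\rho>0.86$ and $s>3.7$, so $D\ge s-1+2\rho>4$. Either way, $D\ge D_\infty$.

**Preliminaries for $b=1$.** The negative edge costs $(2-g)^2$. It belongs to only one cluster, so at least one of the two sources or sinks is a single. By (i) and balance, each period is visited by at least two clusters. If $J=2$, both clusters would then have exactly one visit, contradicting $N\ge4$. So $J\ge3$.

**Case $(1,2,0)$.** By (A6), the sources have positive cost at least $\rho+\rho g^2$. Cluster $J$ is a through cluster, with positive cost at least $f(y_{J-1},g)\ge(1+\rho)g^2$. Apply (A1) with $a=1+2\rho$, noting that $4a/(1+a)\ge a$ for $a\le3$. This gives

$$D\ge\rho+(2-g)^2+(1+2\rho)g^2\ge1+3\rho\ge D_\infty.$$

**Case $(1,1,1)$.** By centrosymmetry, assume the sink is a single. Again $S$ is odd.

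If $y_*\ge0$, count the negative edge, the positive cost of the source, the incoming bundle of cluster 2, the sink, and the extra $\frac12$ from (B2). Both parts of (A1) then give

$$D\ \ge\ (2-g)^2+\mu(g-y_1)^2+2y_1^2+\rho+\frac12\ \ge\ \frac{8\rho}{2+\rho}+\rho+\frac12\ \ge\ 1+3\rho.$$

The last inequality is equivalent to $4\rho^2-7\rho+2\le0$, which holds on $[\frac12,1]$.

If $y_*<0$, the minimum occurs at an index between 1 and $J-1$. By (B1) and (A8), clusters $1,\dots,J-1$ have positive cost at least $(s-1)g^2+s(y_{J-1})_+^2$. The sink has weight $g-y_{J-1}$. So (A5) and (A1) give

$$D\ge(2-g)^2+(s-1)g^2+\rho+\frac{(g-u)_+^2}{u+v}.\tag{A12}$$

For $\frac12<\rho\le\frac23$, drop the last term to obtain $D\ge4(s-1)/s+\rho$. Here $s\le\sqrt5$, so

$$2s-2-\frac{4(s-1)}s=\frac{2(s-1)(s-2)}s<0.27<\rho,$$

and hence $D>2s-2$.

For $\rho\ge\frac23$, note that the right side of (A12) is convex in $g$ and stationary at $g=v(2+3q)/(2+q)>u$. Its minimum is

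$$4-\frac2s+\Big(1-\frac{8u}{2+q}\Big).$$

The function $2+q-8u$ is concave in $\rho$, and is positive at $\rho=\frac23$ and at $\rho=1$. Hence $D>4-2/s$.

All five cases are excluded, which completes the proof. ∎

## Appendix 2: Proof of Theorem 2

Put $\lambda=1/\mu$, so that $1+\lambda=1/\rho$. Assign any number $\phi$ to each vertex, and let $\Delta_e$ be its value at the head of edge $e$ minus its value at the tail. For balanced weights, $\sum w_e\Delta_e=-\sum_j\phi_j\delta_j$. Also,

$$(1-w_e)^2\ge2\Delta_e(1-w_e)-\Delta_e^2,\qquad \mu\delta_j^2+2\phi_j\delta_j\ge-\lambda\phi_j^2.$$

Substituting in (2) gives the usual dual bound for an electrical network:

$$D\ge\sum_e(2\Delta_e-\Delta_e^2)-\lambda\sum_{\text{clusters }j}\phi_j^2.\tag{A13}$$

If $d_i$ is the out-degree minus the in-degree of vertex $i$, then $\sum\Delta_e=-\sum d_i\phi_i$.

In parts (a) and (c), number all the vertices so that every edge points forwards. Let $t^*$ be a period with the largest number of visits, $M\ge N/T$.

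### *Part (a)*

Suppose $t^*$ has $p$ incoming and $p'$ outgoing edges. Take $\phi_i=-\alpha_i$ before $t^*$, $\phi=0$ at $t^*$, and $\phi_i=\alpha_i$ after it, with $0\le\alpha_i\le1$. An edge that jumps over $t^*$ has $0\le\Delta_e\le2$, so its term in (A13) is non-negative. Discard all such edges.

For vertices before $t^*$, let $F_i$ count the remaining edges that leave the first $i$ vertices. This count starts at $F_0=0$ and finishes at $p$. In the remaining network, vertex $i$ has $d_i=F_i-F_{i-1}$ and degree at most $F_i+F_{i-1}$. Since $(\alpha-\alpha')^2\le\alpha^2+\alpha'^2$ for non-negative numbers, this half of the network contributes at least

$$\sum_i\big\{2\alpha_i(F_i-F_{i-1})-\alpha_i^2(F_i+F_{i-1}+\lambda)\big\}.$$

Choose $\alpha_i=(F_i-F_{i-1})_+/(F_i+F_{i-1}+\lambda)$. A rise from $F$ to $F+d$ then contributes

$$\frac{d^2}{2F+d+\lambda}\ \ge\ \frac d{2F+1+\lambda}\ \ge\ \int_F^{F+d}\frac{\mathrm dx}{2x+1+\lambda}.$$

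The first inequality uses $d\ge1$, and this is where whole clusters matter. The rises cover the interval $[0,p]$, so their total is at least $\frac12\log(1+2\rho p)$. Treating the other half in the same way gives

$$D\ge\tfrac12\log\{(1+2\rho p)(1+2\rho p')\}.$$

If $4pp'\ge M^2/4$, this is at least $\log(\rho M/2)$. Otherwise $(p-p')^2>3M^2/4$. In that case, optimising (A13) with $\phi$ non-zero only at $t^*$ gives $D\ge(p-p')^2/M>3M/4>\log M$. ∎

### *Part (b)*

We build a network in which every cluster has equal in-degree and out-degree. Write $w_e=1-z_e$, and call $z_e$ the *current* on edge $e$. The cost is then $\sum z_e^2$, plus $\mu$ times the sum of the squared net currents out of clusters. The weights are balanced exactly when the net current out of each period $t$ equals $d_t$.

**Links.** A *link of size $r$* from period $t$ to period $t'$ has clusters $c_1,\dots,c_r$, each with an edge from $t$. For each $i<r$ it has $i$ chains

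$$c_i\to\text{period}\to\text{cluster}\to\text{period}\to c_{i+1},$$

and it ends with $r$ chains $c_r\to\text{period}\to\text{cluster}\to t'$. The inner vertices of the chains are all distinct.

The link is acyclic, with $r^2$ inner periods and $2r(r+1)$ edges. Of these edges, $r$ leave $t$ and $r$ enter $t'$. Every other vertex has equal in-degree and out-degree.

Send current $a$ from $t$ to each $c_i$. Divide it equally among the $i$ chains leaving $c_i$, and stop it at the inner cluster of each chain. This draws current $ra$ from $t$ and zero net current from every other period. Its cost is $a^2\{r+(2+\mu)\sum_{i\le r}1/i\}$.

**Spans.** For $F\ge1$, let $r=\lceil\{\log(F+1)\}^{3/2}\rceil$. A *span of width $F$* consists of $\lfloor F/r\rfloor$ links of size $r$ and $F-r\lfloor F/r\rfloor$ links of size 1, all from $t$ to $t'$. The links have separate clusters but run concurrently, sharing at most $r^2$ inner periods. Sharing periods preserves balance and does not change the cost.

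Taking $a=I/F$, the span can draw any current $I$, of either sign, from $t$ at cost at most

$$\frac{I^2}F(1+\epsilon_F),\qquad \epsilon_F=(2+\mu)\Big(\frac{1+\log r}r+\frac rF\Big).$$

The choice of $r$ makes $\sum_F\epsilon_F/F$ finite.

**Stages.** A *stage of width $F$* is a span followed by its centrosymmetric image, the two meeting at $t'$. It can draw current from either end at the cost above. The two currents use different edges and clusters, so their costs add.

**The design.** Let $B=\lceil N/T\rceil$. Join stages of widths $1,2,\dots,B$ end to end. Follow them with $B$ parallel directed paths of two-visit clusters, and then with stages of widths $B,\dots,2,1$.

The only periods with $d_t\ne0$ are the first period, the last period and the junctions between stages of different widths. At each of these $d_t=\pm1$. At a junction, draw half the required current into each adjacent stage. The first and last periods add a bounded cost, and the central paths carry no current. For each width there are at most four stage ends drawing current $\pm\frac12$. Therefore

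$$D\le\sum_{F=1}^B\frac{1+\epsilon_F}F+O(1)=\log\frac NT+O(1).$$

It remains to meet the constraints. The stages use $O\{B\log^3(B+1)\}$ periods and $O\{B^2\log^{3/2}(B+1)\}$ visits. Uniformly over $T\le N\le T^2/(\log T)^4$, these quantities are $o(T)$ and $o(N)$ as $T\to\infty$.

Share the remaining visits, in pairs, as evenly as possible among the $B$ central paths. For large $T$, each path has at least one cluster and at most $N/(2B)+1\le T/2+1$. Run concurrently, the paths need at most $T/2+2$ periods, so the whole design fits. If one visit is left over, give it to a new cluster with weight zero, at cost 1.

This proves (b) for large $T$. For the finitely many other values of $T$, $N$ is bounded and $D\le N$. ∎

### *Part (c)*

Write $\gamma=\gamma_K$, so that $1/\gamma=1-1/(K+\lambda)$ and $\gamma<2$. Put $L=\log M$. We may assume that $D\le2L$, since otherwise there is nothing to prove. Implied constants depend only on $\rho$ and $K$, and limits are taken as $M\to\infty$.

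Now let $F_i$ count all the edges that leave the first $i$ vertices. Optimising (A13) with $\phi$ supported on the clusters gives $D\ge\sum_jd_j^2/(K+\lambda)$. Optimising it with $\phi$ supported on one period $i$ gives $D\ge d_i^2/(F_{i-1}+F_i)$. As the $d_j$ are integers,

$$\sum_{\text{clusters }j}|d_j|=O(L),\qquad d_i^2\le2L(F_{i-1}+F_i)\ \text{ for each period }i.\tag{A14}$$

Let $F_i$ be largest at $i=i^*$, so that $F_{i^*}\ge M/2$. Call vertices $1,\dots,i^*$ *early* and the others *late*.

**Records.** Call an early vertex $i$ a *record* if $F_i\ge L^2$ and

$$a_i:=F_i-\max_{i'<i}F_{i'}>0.$$

At a record, $d_i\ge a_i\ge1$, and (A14) gives $a_i/F_i=O(L^{-1/2})$. Hence $a_i/F_i=\{1-o(1)\}\log\{F_i/(F_i-a_i)\}$, uniformly over records. These logarithms telescope, with sum at least $\log\{M/(2L^2)\}$. By (A14), records that are clusters contribute only $O(1/L)$ to $\sum a_i/F_i$. Thus

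$$\sum_{\text{early record periods}}\frac{a_i}{F_i}\ge\{1-o(1)\}L.\tag{A15}$$

**The test function.** Put $\phi_i=-\gamma/(2F_i)$ at early record periods. Define late records by reading the order backwards, and give late record periods the corresponding positive values. Put $\phi=0$ at all other periods.

Call a cluster *regular* if $d_j=0$ and its periods are all early or all late. For a regular cluster with $k_j\le K$ visits, put $\phi_j=\sum_t\phi_t/(k_j+\lambda)$, summing over its periods. These $\phi_t$ have a common sign, so

$$\sum_t(\phi_t-\phi_j)^2+\lambda\phi_j^2=\sum_t\phi_t^2-\frac{(\sum_t\phi_t)^2}{k_j+\lambda}\le\frac1\gamma\sum_t\phi_t^2.$$

For every other cluster put $\phi_j=0$. Then $d_j\phi_j=0$ for all clusters.

An early record period has degree at most $2F_i$. So the early periods contribute to (A13) at least

$$\sum_{\text{early record periods}}\Big(\frac{\gamma d_i}{F_i}-\frac\gamma{2F_i}\Big)-E\ \ge\ \frac\gamma2\sum_{\text{early record periods}}\frac{a_i}{F_i}-E,$$

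where $E$ is the sum of $\phi_t^2$ over edges joining early record periods to irregular clusters.

**The error term.** Consider the early record periods with $x\le F_i<2x$, where $x\ge L^2$. A cluster joined to one of them and also to a late period has an edge counted in $F_i$ for the last of these records. So there are fewer than $2x$ such clusters. By (A14), only $O(L)$ clusters have $d_j\ne0$.

These records therefore meet $O(x)$ edges of irregular clusters, each adding $O(x^{-2})$ to $E$. Summing over $x=L^2,2L^2,4L^2,\dots$ gives $E=O(L^{-2})$.

By (A15), the early periods contribute at least $\{\gamma/2-o(1)\}L$. The late periods satisfy the same bound, and $L\ge\log(N/T)$. ∎

### *Part (d)*

With fractional allocation, (2) holds with each sequence's terms multiplied by its number of clusters. Allocate $n_t=c\,t^2(T-t)^2$ clusters to control in period $t$ and intervention in period $t+1$. Here $n_0=n_T=0$, and $2\sum n_t=N$ gives $c=O(N/T^5)$.

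Put $z_t=(n_t-n_{t-1})/(n_t+n_{t-1})$. In period $t$, give control visits weight $1-z_t$ and intervention visits weight $1+z_t$. These weights are balanced, and clusters in sequence $t$ have $\delta=z_t+z_{t+1}$. Hence

$$D\le(1+2\mu)\sum_{t=1}^T\frac{(n_t-n_{t-1})^2}{n_t+n_{t-1}}\le2s^2\sum_{t=1}^T\big(\sqrt{n_t}-\sqrt{n_{t-1}}\big)^2\le2s^2cT^3=O(N/T^2).\qquad∎$$
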